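# A Sharp View of Maximum Likelihood Label Shift Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum Likelihood Label Shift (MLLS) estimates a change in class proportions from a classifier's outputs on $m$ unlabeled target examples. Garg et al. bounded its error by a sampling term plus a calibration term, assuming that the likelihood is bounded away from zero. Later work removed this assumption at the cost of a logarithmic factor. We determine the worst-case behavior of MLLS with $k$ classes. Our results include (i) an error bound for arbitrary predictors, with explicit constants, no lower bound on the likelihood, and no logarithmic factor in $m$ or $k$; (ii) lower bounds matching each of its terms up to universal constants; (iii) the minimax rate for calibrated predictors, which MLLS can miss by a factor of order $k$ in mean squared error even when given the true posterior; and (iv) a finite-sample guarantee for a one-step correction that removes this loss, along with the bias caused by moderate miscalibration. The main tool is a short proof that maximum likelihood over mixtures of $k$ arbitrary densities has squared Hellinger error $O((k+\log(1/\delta))/m)$ with probability $1-\delta$.

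## 1 Introduction

A deployed classifier often meets classes in proportions that differ from those seen in training. Under *label shift*, only these proportions change: the source and target distributions share the conditionals $p(x|y)$. Adapting the classifier then comes down to estimating the weights $w^*_y=p_t(y)/p_s(y)$ without target labels.

Two standard estimators start from a black box predictor $f$. *Black Box Shift Estimation* (BBSE) inverts a confusion matrix [12]. MLLS treats $f$ as the source posterior and maximizes a likelihood [15]. With a suitably calibrated predictor, MLLS tends to perform better in experiments [1, 9]. The main theorem of Garg, Wu, Balakrishnan and Lipton [9, Theorem 3] bounds the error of the MLLS estimate $\widehat w_f$ as

$$\|\widehat w_f-w^*\|\le \sigma_{f,w_f}^{-1}\,O_p(m^{-1/2})+C\,\sigma_{f,w^*}^{-1}\,\mathcal E(f). \tag{1}$$

Here $\mathcal E(f)$ is the calibration error, $w_f$ is the population MLLS solution, and $\sigma_{f,w}$ is the least eigenvalue of $\mathbb E_t[ff^T/(f^Tw)^2]$. The result requires $f^Tw^*\ge\tau$ and $f^Tw_f\ge\tau$ on the target support, and its constants diverge as $\tau\to0$. Confident predictors and rare target classes can make $\tau$ arbitrarily small.

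In this paper, we replace (1) by a bound in which no term can be improved.

First, let $\sigma$ be the least eigenvalue of $\mathbb E_s[ff^T]$ and let $B\ge\|w^*\|_\infty$. We prove that, for any predictor, with probability at least $1-\delta$,

$$\|\widehat w_f-w^*\|\le\sqrt{\frac B\sigma}\left(44\sqrt{\frac{k+\log(1/\delta)}m}+10\,\eta\right)+\frac{8B\beta}{\sigma}$$

whenever the right side is below $2B$ (Theorem 2). The quantity $\eta$ is a calibration error measured in Hellinger distance, and $\beta$ is the error in the predictor's mean. Only $\beta$ is divided by the full eigenvalue. Theorem 2 implies (1).

Second, we show that each of the three terms is attained (Theorem 3). In particular, without a lower bound on the likelihood, the bias of MLLS can be of order $\sqrt{\mathcal E(f)}$. For calibrated predictors, the worst-case mean squared error of MLLS is of order $Bk/(\sigma m)$, whereas the minimax rate is $\min\{Bk,1/\sigma\}/(\sigma m)$ (Corollary 1). BBSE attains the latter, so MLLS does not dominate BBSE, even up to a constant factor.

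Third, we analyze a correction that solves one linear system after MLLS (Theorem 4). Its error is governed by a smoothed Fisher information, and miscalibration enters the bound only through terms that vanish with the sample sizes.

In summary, we give (i) an error bound for MLLS that needs only $\sigma>0$; (ii) matching lower bounds; (iii) the order of the gap between MLLS and the best estimator; and (iv) a correction that closes this gap.

## 2 Problem Setup

Let $P_s$ and $P_t$ be distributions on $\mathcal X\times\{1,\dots,k\}$, $k\ge2$, with the same class conditionals. We also write $P_s,P_t$ for their marginals on $\mathcal X$. As in [9], MLLS is given the source label marginal $\pi$, and $\pi_{\min}=\min_y\pi_y>0$. The true weights lie in $\mathcal W=\{w\ge0:\pi^Tw=1\}$. Throughout, $B$ is any number with $B\ge\|w^*\|_\infty$, so $B\ge 1$. We write $\|\cdot\|$ for the Euclidean or operator norm and $e_y$ for the standard basis vectors. The symbols $\lesssim$ and $\asymp$ hide universal constants.

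A predictor is a measurable map $f:\mathcal X\to\Delta^{k-1}$ into the probability simplex, fixed independently of the samples below. Given iid target inputs $x_1,\dots,x_m$, the sample and population MLLS solutions are

$$\widehat w_f\in\arg\max_{w\in\mathcal W}\frac1m\sum_{i=1}^m\log f(x_i)^Tw,\qquad w_f\in\arg\max_{w\in\mathcal W}\mathbb E_t\log f(x)^Tw .$$

Our results hold for every choice of maximizer.

Let $f_c(x)=P_s(y=\cdot\mid f(x))$. The predictor is *calibrated* if $f=f_c$ almost surely. Put $a=f^Tw^*$ and $a_c=f_c^Tw^*$. By label shift, every bounded or nonnegative function $G$ of $f(x)$ satisfies

$$\mathbb E_t[G]=\mathbb E_s[w^*_y\,G]=\mathbb E_s[a_c\,G]. \tag{2}$$

Thus $a_c$ is the true target-to-source density ratio of $f(x)$, and $a$ is the ratio that the predictor implies.

**Definition 1 (Calibration errors).** The canonical, Hellinger and mean calibration errors are given by

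$$\mathcal E(f)^2=\mathbb E_s\|f-f_c\|^2,\qquad \eta^2=\mathbb E_s(\sqrt a-\sqrt{a_c})^2,\qquad \beta=\|\mathbb E_sf-\pi\|.$$

**Proposition 1.** *We have $\beta\le\mathcal E(f)$, $\ \eta^2\le\|w^*\|\,\mathcal E(f)$, and $\eta^2\le B\,\mathbb E_s\mathrm{KL}(f_c\,\|\,f)$. If $a\ge\tau>0$ holds $P_s$-almost surely, then $\eta\le\|w^*\|\,\mathcal E(f)/\sqrt\tau$.*

**Definition 2 (Curvature).** For $\rho>0$, let

$$\Sigma=\mathbb E_s[ff^T],\qquad F_\rho=\mathbb E_s\!\left[\frac{ff^T}{a+\rho}\right],$$

and let $\sigma$ and $\sigma_\rho$ be their least eigenvalues.

For a calibrated predictor, $\Sigma$ is the soft confusion matrix and $F_\rho$ is a smoothed Fisher information. Since $a\le B$ and $\operatorname{tr}\Sigma\le1$, we always have $\sigma_\rho\ge\sigma/(B+\rho)$ and $\sigma\le1/k$.

For nonnegative integrable functions $p,q$, we write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and $D(p,q)=\int(p-q)^2/(p+q)$, with $0/0=0$. Then $H$ is a metric, $H^2$ is convex in each argument, and $H^2\le D\le2H^2$.

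## 3 Prior Work

Saerens et al. [15] introduced MLLS, and Alexandari et al. [1] showed the value of calibrating it with per-class bias terms. Garg et al. [9] proved consistency for calibrated predictors with $\mathbb E_s[ff^T]$ invertible. Their rate (1) needs the stronger condition that $\mathbb E_t[ff^T]$ be invertible, a gap they left open.

The closest later result is due to Lecestre [10], who analyzes MLLS as a $\rho$-estimator [3]. Under a linear independence assumption, and with no lower bound on the likelihood, he bounds the squared $\ell_1$ error of the label marginal by a predictor-dependent multiple of

$$\text{squared Hellinger misspecification}\;+\;\frac{k\log(m/k)+\log(1/\delta)}{m}.$$

Dispensing with $\tau$ and measuring misspecification in Hellinger distance are therefore due to him. He also allows observations that are not identically distributed, which we do not. For iid data, we remove the factor $\log(m/k)$ and identify the sharp dependence on the predictor and the shift.

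Dalalyan and Sebbar [7] study maximum likelihood for mixtures of known densities under boundedness assumptions. For arbitrary densities, Compton et al. [6] obtained the optimal Hellinger rate through a local entropy bound and a Birgé–Le Cam tournament. Theorem 1 gives that rate for maximum likelihood itself. Its proof shares their geometric step, which places a shrunken copy of a Hellinger ball inside the ball. Shrinking a convex set toward an optimizer and comparing volumes also appears in Blum and Kalai's analysis of universal portfolios [5]. Our treatment of misspecification uses a known property of likelihood projections onto convex models [11, 13], together with bounded tests in the spirit of [3].

Finite-sample bounds for moment matching appear in [12, 2, 8]. For BBSE they scale with the inverse of the least singular value of the confusion matrix. Tian et al. [16] weight the moment equations by a likelihood-type denominator and prove asymptotic normality without calibration. One-step corrections of estimated mixture weights also appear in [4]. The estimator in Section 5.3 belongs to this family. What we add is an offset in the denominator and a finite-sample guarantee that holds up to the boundary of $\mathcal W$.

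## 4 A Well-Specified View of MLLS with Black Box Predictors

We first study maximum likelihood in a correctly specified mixture model. We then show that MLLS is an instance of this problem for every predictor, calibrated or not. Proofs are in Appendix A.

### 4.1 Maximum Likelihood over a Convex Hull

Let $q_1,\dots,q_k$ be arbitrary probability densities with respect to a common measure. Write $q_\theta=\sum_j\theta_jq_j$ for $\theta\in\Delta^{k-1}$.

**Theorem 1 (Hellinger rate).** *Let $x_1,\dots,x_m$ be iid from $q_{\theta_0}$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $\theta$ with $\prod_iq_\theta(x_i)\ge\prod_iq_{\theta_0}(x_i)$ satisfies*

$$H^2(q_\theta,q_{\theta_0})\le\frac{40(k-1)+14\log(1/\delta)}m .$$

The proof uses neither chaining nor bracketing. If one point on the boundary of a Hellinger ball has high likelihood, concavity forces fairly high likelihood on a $20^{-(k-1)}$ fraction of the ball. Two moment bounds, averaged over the ball, show that this is unlikely.

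### 4.2 MLLS with an Arbitrary Predictor

Adjoin a point $\star$ to $\mathcal X$, and define

$$q_w(x)=\frac{f(x)^Tw}{f(x)^Tw_f}\quad(x\in\mathcal X),\qquad q_w(\star)=1-\mathbb E_t\,q_w(x).$$

**Lemma 1.** *For any predictor, $w_f$ exists and $f^Tw_f>0$ holds $P_t$-almost surely. For each $w\in\mathcal W$, the function $q_w$ is a probability density with respect to $P_t+\delta_\star$, and $q_{w_f}$ is the density of $P_t$.*

The map $w\mapsto q_w$ is affine, and $\mathcal W$ is a simplex with $k$ vertices. Moreover, $\widehat w_f$ maximizes $\prod_iq_w(x_i)$. Hence Theorem 1 applies to MLLS, with $w_f$ as the true parameter.

## 5 Finite-Sample Analysis of MLLS

We now bound the error of MLLS, show that the bound is tight, and correct the estimator. Proofs are in Appendix B.

### 5.1 The Error Bound

We connect sampling error and miscalibration through the bounded functional

$$T(w)=\mathbb E_t\!\left[\frac{f^Tw^*-f^Tw}{f^Tw^*+f^Tw}\right].$$

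**Lemma 2 (Sampling).** *For any predictor, $T(w_f)\le0$. With probability at least $1-\delta$, we have $T(\widehat w_f)\le120(k+\log(1/\delta))/m$.*

**Lemma 3 (Miscalibration).** *For any predictor, any $\rho>0$ and any $w\in\mathcal W$, the vector $v=w-w^*$ satisfies*

$$\sigma_\rho\|v\|\min\{\|v\|/2,\ \rho\}\le4T(w)+20\eta^2+2\beta\|v\|.$$

*If $a\ge\tau>0$ holds $P_t$-almost surely, this also holds with $(\eta,\beta)$ replaced by $(\|w^*\|\mathcal E(f)/\sqrt\tau,\ 3\mathcal E(f))$.*

Together, the two lemmas give our main result.

**Theorem 2 (Error of MLLS).** *Let $f$ be any predictor with $\sigma>0$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, for all $\rho>0$,*

$$\min\{\|\widehat w_f-w^*\|,\,2\rho\}\le R_\rho:=\frac1{\sqrt{\sigma_\rho}}\left(31\sqrt{\frac{k+\log(1/\delta)}m}+7\eta\right)+\frac{4\beta}{\sigma_\rho}. \tag{3}$$

*In particular,*

$$\min\{\|\widehat w_f-w^*\|,\,2B\}\le\sqrt{\frac B\sigma}\left(44\sqrt{\frac{k+\log(1/\delta)}m}+10\eta\right)+\frac{8B\beta}\sigma . \tag{4}$$

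*On the same event:*

1. *For $B=1/\pi_{\min}$, the left side of (4) equals $\|\widehat w_f-w^*\|$.*
2. *If $\beta=0$, then $\|\widehat w_f-w^*\|\le\max\{R_\rho,\,R_\rho^2/(2\rho)\}$.*
3. *If $a\ge\tau>0$ holds $P_t$-almost surely, then (3) and (4) also hold with $(\eta,\beta)$ replaced by $(\|w^*\|\mathcal E(f)/\sqrt\tau,\ 3\mathcal E(f))$.*

*All these bounds hold deterministically for $w_f$, with the term involving $m$ deleted.*

To recover (1), note that the hypotheses of [9] give $\sigma_{f,w}\le B\sigma/\tau^2$ for $w\in\{w_f,w^*\}$. Also $\sqrt{k/\sigma}\le1/\sigma$. Items 1 and 3 therefore imply (1), with constants depending only on $\tau$ and $\pi_{\min}$.

For a calibrated predictor, $\eta=\beta=0$. Invertibility of the *source* matrix $\Sigma$ then gives the rate $m^{-1/2}$, uniformly over $w^*\in\mathcal W$. This closes the gap left in [9] with no logarithmic loss.

The bound also suggests why bias correction matters in [1]. Fitting per-class biases by log loss makes the mean prediction equal the label frequencies on the validation set. This sets the empirical version of $\beta$ to zero, and $\beta$ is the only error amplified by $1/\sigma$.

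### 5.2 Matching Lower Bounds

A calibrated predictor has $\sigma\le\pi_{\min}\le1/\max\{k,\|w^*\|_\infty\}$. The range of eigenvalues in the next theorem is thus the natural one.

**Theorem 3 (Each term is attained).** *There is a universal $c>0$ with the following property. Let $k\ge3$, $B\ge4$ and $0<\lambda\le1/\max\{k,B\}$. In each case below there is a label shift problem, with $\|w^*\|\le B$ and $\sigma\ge c\lambda$, that has the stated properties.*

**(a)** *Given $m\ge1024k/(B\lambda)$: there are $k$ classes, $f(x)=p_s(\cdot|x)$, and with probability at least $3/4$,*
$$\|\widehat w_f-w^*\|\ge c\sqrt{\frac{Bk}{\lambda m}}.$$

**(b)** *Given $0<\epsilon\le\tau\le1/4$ with $\epsilon^2/\tau\le B\lambda$: there are three classes, $a\ge\tau$, $\beta=0$, $\mathcal E(f)\le4\epsilon/B$, $\eta^2\le2\epsilon^2/\tau$, and*
$$\|w_f-w^*\|\ge\frac1{16}\sqrt{\frac B\lambda}\,\frac\epsilon{\sqrt\tau}.$$

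**(c)** *Given $0<b\le\lambda/8$: there are three classes, $\eta=0$, $\beta=b$, and $\|w_f-w^*\|\ge2Bb/\lambda$.*

Part (b) also shows that the two conversions from $\eta$ to $\mathcal E(f)$ in Proposition 1 lose nothing in the worst case. Taking $\epsilon=\tau\to0$ gives a bias at least of order $\sqrt{\mathcal E(f)}$ while $k$, $B$ and $\lambda$ stay fixed. So no bound linear in $\mathcal E(f)$ can hold with a constant depending only on these three parameters.

To compare MLLS with other estimators, let $\mathcal C$ be the class of $k$-class problems with $f$ calibrated, $\|w^*\|_\infty\le B$ and $\sigma\ge\lambda$. Estimators are given $f$, the source distribution and the target sample.

**Corollary 1 (MLLS and the minimax rate).** *There are universal $c,C>0$ such that, for $k\ge3$, $B\ge4$, $0<\lambda\le c/\max\{k,B\}$ and $m\ge Ck/\lambda$,*

$$\sup_{\mathcal C}\mathbb E\|\widehat w_f-w^*\|^2\asymp\frac{Bk}{\lambda m},\qquad \inf_{\widehat w}\sup_{\mathcal C}\mathbb E\|\widehat w-w^*\|^2\asymp\frac{\min\{Bk,\,1/\lambda\}}{\lambda m}.$$

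*BBSE with the soft confusion matrix attains the second rate.*

Thus MLLS is minimax optimal exactly when $Bk\lambda\lesssim1$. With a well-conditioned predictor ($\lambda\asymp1/k$) and a severe shift ($B=k$), it loses a factor of order $k$.

In the hard instance, many absent classes each explain a few rare observations, and MLLS then declares a present class absent. This instance depends on $m$. It therefore does not conflict with the asymptotic efficiency of MLLS on a fixed problem with interior weights.

### 5.3 MLLS with a Moment Correction

Let $\widetilde w\in\mathcal W$ be a pilot estimate, such as MLLS computed on held-out target data. Let $(x'_j,y'_j)_{j\le n}$ be an iid source sample, independent of the target sample. Given an offset $\rho>0$, define $\check w\in\mathbb R^k$ by the linear system

$$\frac1n\sum_{j=1}^n\psi(x'_j)\,\check w_{y'_j}=\frac1m\sum_{i=1}^m\psi(x_i),\qquad\psi=\frac f{f^T\widetilde w+\rho}. \tag{5}$$

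At $\rho=0$, the function $\psi$ is the MLLS score at the pilot. As $\rho\to\infty$, the system becomes soft BBSE.

**Theorem 4 (Corrected MLLS).** *Assume $\sigma>0$. Condition on a pilot that is independent of both samples and satisfies $\|\widetilde w-w^*\|_\infty\le\rho$. Put $V=\operatorname{tr}F_{2\rho}^{-1}$, $L=1/(\rho\,\sigma_{2\rho})$ and $\ell=\log(6/\delta)$.*

**(a)** *If $\mathcal E(f)^2\le1/(16L)$ and $n\ge64kL\ell$, then with probability at least $1-\delta$ the system (5) has a unique solution, and*

$$\|\check w-w^*\|\le3\big(\sqrt V+L\eta\big)\left(\sqrt{\frac\ell m}+\sqrt{\frac{B\ell}n}\right)+3L\ell\left(\frac1m+\frac Bn\right).$$

**(b)** *Suppose $f$ is calibrated. Let $h$ be any square-integrable $\mathbb R^k$-valued function of $f(x)$ with $\mathbb E_s[h\,e_y^T]=I$, and let $\widehat w_h=\frac1m\sum_ih(x_i)$. Then $V\le\mathbb E_t\|h\|^2+2\rho\,\mathbb E_s\|h\|^2$. If the source average in (5) is replaced by its expectation, then*

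$$\mathbb E\|\check w-w^*\|^2\le\mathbb E\|\widehat w_h-w^*\|^2+\frac{2\rho\,\mathbb E_s\|h\|^2}m .$$

Unlike (1) and (4), the bound in (a) tends to zero as $m,n\to\infty$ even when $\mathcal E(f)>0$.

Part (b) compares $\check w$, with leading constant one, to every unbiased moment estimator built from $f$. These include hard and soft BBSE. For $\rho\le1$, taking $h=\Sigma^{-1}f$ bounds the mean squared error, conditional on the pilot, by $3\min\{Bk,1/\sigma\}/(\sigma m)$. This is the rate in Corollary 1.

By (4), for calibrated $f$ and $\rho\le1$, MLLS supplies a valid pilot with probability $1-\delta$ from $44^2B(k+\log(1/\delta))/(\sigma\rho^2)$ held-out points. So $\rho$ can tend to zero while the pilot uses a vanishing fraction of the data.

## 6 Conclusion

The error of MLLS has three sources: sampling, Hellinger miscalibration, and error in the mean prediction. We have found the worst-case contribution of each up to universal constants. The resulting rates show that MLLS can be less accurate than BBSE, and one smoothed moment equation repairs this. Our numerical constants are conservative, and we have not tested the correction experimentally. Choosing its offset from data is a natural next problem.

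## Broader Impact

This work is theoretical. Theorem 3(a) is relevant to prevalence monitoring: MLLS can assign zero weight to a class that is present and statistically detectable, even with a perfect posterior. A zero estimate should not by itself be read as evidence of absence.

## A Proofs from Sections 2 and 4

### Proof of Proposition 1

Since $\mathbb E_sf_c=\pi$, we have $\beta\le\mathbb E_s\|f-f_c\|\le\mathcal E(f)$.

Next, $(\sqrt a-\sqrt{a_c})^2$ is at most $|a-a_c|$, and at most $(a-a_c)^2/a$ when $a>0$. Together with $|a-a_c|\le\|w^*\|\|f-f_c\|$, this gives both bounds on $\eta$ in terms of $\mathcal E(f)$.

Finally, the reverse triangle inequality gives

$$(\sqrt a-\sqrt{a_c})^2\le\sum_yw_y^*\big(\sqrt{f_y}-\sqrt{f_{c,y}}\big)^2\le B\,\mathrm{KL}(f_c\,\|\,f).\qquad\blacksquare$$

### Proof of Theorem 1

Step-1 bounds the expectations of two averaged likelihood ratios. Step-2 shows that a product of these averages is large whenever the conclusion fails. Step-3 applies Markov's inequality.

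Put $d=k-1$ and $r=(40d+14\log(1/\delta))/m$. Let

$$h(\theta)=H^2(q_\theta,q_{\theta_0}),\qquad\Lambda(\theta)=\prod_{i=1}^m\frac{q_\theta(x_i)}{q_{\theta_0}(x_i)},\qquad K=\{\theta\in\Delta^{k-1}:h(\theta)\le r\}.$$

Almost surely, $\Lambda$ is well defined and log-concave. The function $h$ is convex, and it is continuous because $H^2(q_\theta,q_{\theta'})\le\|\theta-\theta'\|_1$. So $K$ is compact and convex. It contains a neighborhood of $\theta_0$ in the simplex, and hence has positive $d$-dimensional volume. Let $U$ be the uniform distribution on $K$.

**Step-1.** Define

$$S_1=\int\Lambda(\theta)^{1/2}\,\mathbf 1\{h(\theta)\ge r/4\}\,dU(\theta),\qquad S_2=\int\Lambda\Big(\frac{\theta+\theta_0}2\Big)^{-1}dU(\theta).$$

Since $\mathbb E\,\Lambda(\theta)^{1/2}=(1-h(\theta)/2)^m$, Fubini's theorem gives $\mathbb ES_1\le e^{-mr/8}$.

For $\theta\in K$, the identity $\frac{2q^2}{p+q}=\frac{(p-q)^2}{2(p+q)}+\frac{3q-p}2$ gives

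$$\int\frac{2q_{\theta_0}^2}{q_\theta+q_{\theta_0}}=1+\tfrac12D(q_\theta,q_{\theta_0})\le1+r.$$

Hence $\mathbb ES_2\le e^{mr}$.

**Step-2.** Suppose some parameter has $\Lambda\ge1$ and $h>r$. Since $\Lambda(\theta_0)=1$, the segment joining it to $\theta_0$ contains a point $\bar\theta$ with $h(\bar\theta)=r$ and $\Lambda(\bar\theta)\ge1$. For $\theta\in K$, set

$$\theta'=\tfrac9{10}\bar\theta+\tfrac1{20}\theta_0+\tfrac1{20}\theta\in K.$$

The triangle inequality gives $H^2(q_\theta,q_{\bar\theta})\le4r$. By convexity, $H^2(q_{\theta'},q_{\bar\theta})\le r/20+4r/20=r/4$. A second use of the triangle inequality gives $h(\theta')\ge r/4$. By log-concavity,

$$\Lambda(\theta')\ge\Lambda\Big(\frac{\theta+\theta_0}2\Big)^{1/10}.$$

The map $\theta\mapsto\theta'$ is injective and multiplies volume by $20^{-d}$. Restricting the integral $S_1$ to its image, and then applying Jensen's inequality to $z\mapsto z^{-1/20}$, we get

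$$S_1\ge20^{-d}\int\Lambda\Big(\frac{\theta+\theta_0}2\Big)^{1/20}dU(\theta)\ge20^{-d}S_2^{-1/20}.$$

**Step-3.** Failure thus implies $S_1^{20/21}S_2^{1/21}\ge20^{-20d/21}$. By the inequalities of Markov and Hölder, this has probability at most

$$20^{20d/21}(\mathbb ES_1)^{20/21}(\mathbb ES_2)^{1/21}\le\exp\Big(\frac{20\log20}{21}\,d-\frac{mr}{14}\Big)\le\delta,$$

where the last step uses $\log20<3$. $\blacksquare$

### Proof of Lemma 1

On $\mathcal W$ we have $f^Tw\le1/\pi_{\min}$. By Fatou's lemma, $w\mapsto\mathbb E_t\log f^Tw$ is upper semicontinuous, so it attains its maximum. It equals $0$ at the all-ones vector, so the maximum is finite. Hence $\log f^Tw_f$ is $P_t$-integrable, and $f^Tw_f>0$ almost surely.

Fix $w\in\mathcal W$. For $0<\zeta\le1/2$, comparing $w_f$ with $(1-\zeta)w_f+\zeta w$ gives

$$\mathbb E_t\big[\zeta^{-1}\log\big(1+\zeta(q_w-1)\big)\big]\le0.$$

The integrand is at least $-2\log2$, and it increases to $q_w-1$ as $\zeta\downarrow0$. Monotone convergence gives $\mathbb E_tq_w\le1$, so $q_w(\star)\ge0$. Finally, $q_{w_f}$ equals $1$ almost surely on $\mathcal X$ and $0$ at $\star$. $\blacksquare$

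## B Proofs from Section 5

Lemmas 2 and 3 both rest on the following inequality.

**Lemma 4.** *Let $p,q,r\ge0$ be integrable. Let $g$ satisfy $|g|\le1$ and $g\cdot(p+q)=p-q$. With $D=D(p,q)$ and $H=H(p,r)$,*

$$\int gr\ \ge\ \tfrac12\int(p-q)+\tfrac12D-2H\sqrt D-H^2 .$$

*Proof.* We have $\int g^2(p+q)=D$ and $gp=\frac12(p-q)+\frac12g^2(p+q)$. So $\int gp=\frac12\int(p-q)+\frac12D$. Now write

$$r-p=(\sqrt r-\sqrt p)^2+2\sqrt p\,(\sqrt r-\sqrt p).$$

Since $\int g^2p\le D$, Cauchy–Schwarz gives $|\int g(r-p)|\le H^2+2H\sqrt D$. $\blacksquare$

### Proof of Lemma 2

Apply Lemma 4 with $p=q_w$, $q=q_{w^*}$, $r=q_{w_f}$ and $g=(p-q)/(p+q)$. Then $\int gr=-T(w)$ and $\int(p-q)=0$. Since $\frac12D-2H\sqrt D\ge-2H^2$, we get

$$T(w)\le3H^2(q_w,q_{w_f}).$$

Take $w=w_f$ for the first claim. For the second, take $w=\widehat w_f$ and apply Theorem 1 to the model of Lemma 1. $\blacksquare$

### Proof of Lemma 3

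Put $b=f^Tw$, $g=(a-b)/(a+b)$ and $D=\mathbb E_s[(a-b)^2/(a+b)]$. We bound $D$ from above, then from below, and then treat the variant involving $\tau$.

**Step-1.** By (2), $T(w)=\mathbb E_s[ga_c]$. Since $\pi^Tv=0$,

$$\mathbb E_s(a-b)=-(\mathbb E_sf-\pi)^Tv\ge-\beta\|v\|.$$

Apply Lemma 4 under $P_s$ with $(p,q,r)=(a,b,a_c)$, and use $2\eta\sqrt D\le D/4+4\eta^2$. This gives

$$D\le4T(w)+20\eta^2+2\beta\|v\|. \tag{6}$$

**Step-2.** Since $|f^Tv|\le\|v\|$, we have $a+b\le2a+\|v\|\le\max\{2,\|v\|/\rho\}\,(a+\rho)$. Therefore

$$D\ge\frac{v^TF_\rho v}{\max\{2,\|v\|/\rho\}}\ge\sigma_\rho\|v\|\min\{\|v\|/2,\rho\}.$$

**Step-3.** Suppose $a\ge\tau$ holds $P_t$-almost surely, and let $Z=\{a_c=0\}$. By (2), $a\ge\tau$ holds $P_s$-almost surely off $Z$. Hence $r=a_c+a\mathbf 1_Z$ satisfies

$$\mathbb E_s(\sqrt a-\sqrt r)^2\le\|w^*\|^2\mathcal E(f)^2/\tau.$$

On $Z$ we have $f_c^Tv=f_c^Tw\ge0$, so $ga\le(a-b)_+\le\|f-f_c\|\|v\|$ there. It follows that $\mathbb E_s[gr]\le T(w)+\mathcal E(f)\|v\|$. Repeating Step-1 with $r$ in place of $a_c$ gives (6) with $\eta$ replaced by $\|w^*\|\mathcal E(f)/\sqrt\tau$ and $\beta$ replaced by $\beta+2\mathcal E(f)\le3\mathcal E(f)$. $\blacksquare$

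*Remark.* Lecestre [10] allows any $\sigma$-finite reference measure $\mu$ with $\int f\,d\mu=\pi$. Applying Lemma 4 to the densities of $a\mu$, $b\mu$ and $P_t$ gives, in the same way, $H^2(a\mu,b\mu)\le4T(w)+20H^2(a\mu,P_t)$. Lemma 2 uses neither label shift nor any property of $w^*$ beyond $w^*\in\mathcal W$. So for iid data the logarithm disappears in that formulation as well.

### Proof of Theorem 2

Let $z=\|\widehat w_f-w^*\|$ and $\varepsilon^2=480(k+\log(1/\delta))/m+20\eta^2$. On the event of Lemma 2, Lemma 3 gives, for all $\rho>0$,

$$\sigma_\rho\,z\min\{z/2,\rho\}\le\varepsilon^2+2\beta z. \tag{7}$$

Assume $z>0$ and put $z'=\min\{z,2\rho\}$. Dividing (7) by $z$ gives $\sigma_\rho z'/2\le\varepsilon^2/z'+2\beta$. Solving this quadratic inequality,

$$z'\le\varepsilon\sqrt{2/\sigma_\rho}+4\beta/\sigma_\rho\le R_\rho.$$

This is (3). Taking $\rho=B$ and using $\sigma_B\ge\sigma/(2B)$ gives (4).

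Item 1 holds because $\mathcal W$ has diameter at most $\sqrt2/\pi_{\min}$. For item 2, if $z>2\rho$ then (7) gives $z\le\varepsilon^2/(\rho\sigma_\rho)\le R_\rho^2/(2\rho)$. Item 3 follows from the second form of Lemma 3. The population statement follows from $T(w_f)\le0$. $\blacksquare$

### Proof of Theorem 3

Put $\gamma=\sqrt{B\lambda}\le1$. In all three parts, $\pi_1=\pi_2=1/B$, and the other classes share the remaining mass $1-2/B\ge1/2$ equally.

**A common construction for (a) and (b).** The input space is finite and contains two points $+$ and $-$. We specify distributions $Q_y$ and true class conditionals $P_y$ with $\sum_y\pi_yQ_y=\sum_y\pi_yP_y=p_s$, and we set $f_y=\pi_yQ_y/p_s$. Then $\beta=0$. In terms of $\theta_y=\pi_yw_y$, MLLS is maximum likelihood in the model $\sum_y\theta_yQ_y$. Also

$$v^T\Sigma v=\sum_x\frac{\big(\sum_y\pi_yv_yQ_y(x)\big)^2}{p_s(x)}.$$

For some $\alpha\in[1/4,1/2]$, some $\mu\in(0,1/2]$, and a distribution $G$ with no mass on $\pm$, we take

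$$Q_1(\pm)=\alpha,\qquad Q_2=(1-\mu)\big[Q_1+\alpha\gamma(\delta_+-\delta_-)\big]+\mu G,\qquad Q_y(\pm)=0\ \ (y\ge3).$$

Let $Y=(1-\mu)v_2$ and $X=v_1+Y$, so that $v_1^2+v_2^2\le6(X^2+Y^2)$. Since $p_s(\pm)\le3\alpha/B$, the points $\pm$ alone give

$$v^T\Sigma v\ge\frac{2\alpha}{3B}(X^2+\gamma^2Y^2)\ge\frac\lambda{36}(v_1^2+v_2^2). \tag{8}$$

**Part (a).** Let $N=k-2$ and $\mathcal X=\{+,-,z_3,\dots,z_k\}$. Take $\alpha=1/2$, $Q_j=\delta_{z_j}$ for $j\ge3$, $G$ uniform on the $z_j$, and $P_y=Q_y$. Then $f$ is the true posterior. Set

$$\mu=16\gamma\sqrt{N/m},\qquad\zeta=\frac{\sqrt{N/m}}{256\gamma},\qquad w^*=(B(1-\zeta),\,B\zeta,\,0,\dots,0).$$

The condition on $m$ ensures $\mu\le\gamma/2$ and $\zeta<1$.

*Curvature.* Let $\kappa=\mu/(B-2)$, so that $\kappa^2\le\gamma^2/B^2\le\lambda$. The points $z_j$ contribute

$$\sum_{j\ge3}\frac{\pi_j(v_j+\kappa v_2)^2}{1+\kappa}\ge\frac1{4N}\sum_{j\ge3}(v_j+\kappa v_2)^2$$

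to $v^T\Sigma v$. With (8) and $N\le1/\lambda$, this gives

$$\sum_{j\ge3}v_j^2\le8N\,v^T\Sigma v+2N\kappa^2v_2^2\le\frac{80}{\lambda}\,v^T\Sigma v.$$

Adding (8) shows that $\sigma\ge\lambda/116$.

*A likely event.* Let $M_+$, $M_-$ and $M_j$ count the observations at $+$, $-$ and $z_j$. Put $M=M_++M_-$, $S=M_+-M_-$ and $J=m-M$. Then

$$\mathbb EJ=m\zeta\mu=N/16,\qquad\mathbb ES\le m\zeta\gamma=\sqrt{Nm}/256,\qquad\operatorname{Var}S\le m.$$

By the inequalities of Markov and Chebyshev, with probability at least $1-\frac18-\frac19>\frac34$ we have $J\le N/2$ and $S<4\sqrt{Nm}$. On this event, $M\ge m/2$ and $\gamma S/M<\mu/2$.

*The maximizer.* Let $\mathcal L(\theta)=\frac1m\sum_i\log\sum_y\theta_yQ_y(x_i)$ and $\bar\theta=(M,0,M_3,\dots,M_k)/m$. At $\bar\theta$ we have $\partial_1\mathcal L=1$ and $\partial_j\mathcal L=\mathbf 1\{M_j>0\}$ for $j\ge3$. On the event above,

$$\partial_2\mathcal L=(1-\mu)\Big(1+\frac{\gamma S}M\Big)+\frac\mu N\,\#\{j\ge 3:M_j>0\}<1.$$

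By concavity, every $\theta\in\Delta^{k-1}$ satisfies

$$\mathcal L(\theta)\le\mathcal L(\bar\theta)-\theta_2\big(1-\partial_2\mathcal L(\bar\theta)\big).$$

So every maximizer has $\theta_2=0$. Its error is at least $B\zeta=\frac1{256}\sqrt{BN/(\lambda m)}$, and $N\ge k/3$.

**Part (b).** Let $\mathcal X=\{+,-,z,z'\}$, $\alpha=1/2-\tau$, $\mu=\gamma\sqrt\tau$ and $G=\delta_z$. Take $Q_1=(\alpha,\alpha,\tau,\tau)$ and $Q_3=(0,0,\frac12,\frac12)$. The true conditionals are

$$P_1=Q_1+\epsilon(\delta_z-\delta_{z'}),\qquad P_2=Q_2,\qquad P_3=Q_3-\frac\epsilon{B-2}(\delta_z-\delta_{z'}).$$

These have the same source mixture as the $Q_y$. Let $w^*=(B,0,0)$, so that $P_t=P_1$ and $a=Q_1/p_s\ge\tau$.

*Calibration and curvature.* The vector $f(x)-p_s(\cdot|x)$ vanishes at $\pm$. At $z$ and $z'$ it has norm $\sqrt2\,\epsilon/(Bp_s(x))$, and $p_s(x)\ge1/4$ there. Since $f_c=\mathbb E_s[p_s(\cdot|x)\mid f]$, Jensen's inequality gives $\mathcal E(f)\le4\epsilon/B$ and

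$$\eta^2\le\mathbb E_s\frac{(a-a_c)^2}a\le\sum_x\frac{(P_1(x)-Q_1(x))^2}{Q_1(x)}=\frac{2\epsilon^2}\tau .$$

Also $f_3(z')\ge1/4$, so $|v_3|\le4\big(|f(z')^Tv|+\max\{|v_1|,|v_2|\}\big)$. Since $(f(z')^Tv)^2\le4\,v^T\Sigma v$, inequality (8) yields $\sigma\ge c\lambda$.

*Bias.* Let

$$u=\frac{Q_2}{Q_1}-1=(1-\mu)\gamma(\mathbf 1_+-\mathbf 1_-)+\mu\Big(\frac{\mathbf 1_z}\tau-1\Big).$$

Then $g:=\mathbb E_tu=\epsilon\mu/\tau$. The two summands of $u$ are orthogonal under $Q_1$, and each has second moment at most $\gamma^2$. Since $P_1\le2Q_1$, we get $\mathbb E_tu^2\le4\gamma^2$.

Consider the population objective $\mathcal L(\theta)=\mathbb E_t\log\big(\sum_y\theta_yQ_y/Q_1\big)$. Put $\zeta=g/(8\gamma^2)=\epsilon/(8\gamma\sqrt\tau)\le1/8$. Using $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,

$$\mathcal L(1-\zeta,\zeta,0)\ge\zeta g-4\gamma^2\zeta^2=\zeta g/2.$$

On the other hand, $\mathbb E_t[Q_3/Q_1]=1$ and $\log x\le x-1$ give $\mathcal L(\theta)\le\theta_2g$ for every $\theta$. Every maximizer therefore has $\theta_2\ge\zeta/2$. Its error is at least $B\zeta/2=\frac1{16}\sqrt{B/\lambda}\,\epsilon/\sqrt\tau$.

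**Part (c).** Let $\mathcal X=\{+,-,z\}$, $\kappa=\gamma/2$ and $\xi=Bb/\sqrt2\le\kappa^2/2$. Take $P_1(\pm)=(1\pm\kappa)/2$, $P_2(\pm)=(1\mp\kappa)/2$, $P_3=\delta_z$ and $w^*=(B/2,B/2,0)$. Define

$$f(\pm)=\tfrac12\big(1+\xi\pm\kappa,\ 1-\xi\mp\kappa,\ 0\big),\qquad f(z)=e_3.$$

Both $a$ and $a_c$ equal $B/2$ at $\pm$ and $0$ at $z$, so $\eta=0$. Also $\beta=\sqrt2\,\xi/B=b$. With $X=(v_1+v_2)/2$ and $Y=(v_1-v_2)/2$,

$$v^T\Sigma v=\frac2B\big[(X+\xi Y)^2+\kappa^2Y^2\big]+\pi_3v_3^2\ge\frac\lambda{12}\|v\|^2.$$

The target is uniform on $\pm$. A maximizer has $w_3=0$, since otherwise $w_1$ and $w_2$ could be scaled up. For $w=\frac B2(1+\zeta,1-\zeta,0)$, the objective equals a constant plus $\frac12\log[(1+\zeta\xi)^2-\zeta^2\kappa^2]$. It is maximized at $\zeta=\xi/(\kappa^2-\xi^2)\in[\xi/\kappa^2,1]$. The error is $B\zeta/\sqrt2\ge2Bb/\lambda$. $\blacksquare$

### Proof of Corollary 1

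**Step-1 (MLLS).** Use item 2 of Theorem 2 with $\rho=B$ and integrate the tail bound. This gives

$$\mathbb E\|\widehat w_f-w^*\|^2\lesssim\frac{Bk}{\lambda m}+\frac{k^2}{\lambda^2m^2}\lesssim\frac{Bk}{\lambda m}.$$

Theorem 3(a), applied with $116\lambda$ in place of $\lambda$, gives a problem in $\mathcal C$ with the matching lower bound.

**Step-2 (BBSE).** For calibrated $f$, (2) gives $\mathbb E_tf=\Sigma w^*$. So $\Sigma^{-1}\frac1m\sum_if(x_i)$ is unbiased, and its mean squared error is at most $1/m$ times

$$\mathbb E_t\|\Sigma^{-1}f\|^2\le\min\{B\operatorname{tr}\Sigma^{-1},\,\sigma^{-2}\}\le\frac{\min\{Bk,1/\sigma\}}{\sigma}. \tag{9}$$

**Step-3 (All estimators).** We use Assouad's method. Let $d=\lfloor(k-1)/2\rfloor\ge k/4$, $p=\max\{\lambda,1/(dB)\}$ and $\gamma^2=\lambda/p\le1$. For $c\le1/2$ we have $2dp\le1/2$.

Form $d$ pairs of classes, each class with source probability $p$. Each pair lives on its own two points, with conditionals $\frac12(1+\gamma,1-\gamma)$ and $\frac12(1-\gamma,1+\gamma)$. The remaining one or two classes share the rest of the source mass equally, and each sits on its own point. Let $f$ be the true posterior. Then $\Sigma$ is block diagonal. Each pair contributes the eigenvalues $p$ and $p\gamma^2=\lambda$, and the other eigenvalues are at least $1/4$. So $\sigma=\lambda$.

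Let $\zeta^2=d/(16\gamma^2m)\le1/4$. For $\omega\in\{\pm1\}^d$, give the two classes of pair $j$ the target probabilities $(1\pm\zeta\omega_j)/(2d)$. Their weights are $(1\pm\zeta\omega_j)/(2dp)\le B$, and their two points have target masses $(1\pm\gamma\zeta\omega_j)/(2d)$.

Two target laws that differ in one sign have $\chi^2$ divergence at most $8\gamma^2\zeta^2/d=1/(2m)$. The laws of the two samples thus have KL divergence at most $1/2$, and total variation distance at most $1/2$ by Pinsker's inequality. Under a uniform prior on $\omega$, any estimate of $\omega_j$ therefore errs with probability at least $1/4$.

Given $\widehat w$, estimate $\omega_j$ by comparing the first coordinate of pair $j$ with $1/(2dp)$. Each error costs at least $(\zeta/(2dp))^2$ in squared loss. The minimax risk is hence at least

$$\frac d4\Big(\frac\zeta{2dp}\Big)^2=\frac1{256\,p\lambda m}=\frac{\min\{dB,\,1/\lambda\}}{256\,\lambda m}.\qquad\blacksquare$$

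### Proof of Theorem 4

We use the following Bernstein form of the Bennett inequality in [14, Theorem 3.4]. If $Z_1,\dots,Z_n$ are iid in a Euclidean space and $\|Z_1\|\le M$, then with probability at least $1-2e^{-\ell}$,

$$\Big\|\frac1n\sum_jZ_j-\mathbb EZ_1\Big\|\le\sqrt{\frac{2\ell\,\mathbb E\|Z_1\|^2}n}+\frac{4M\ell}{3n}. \tag{10}$$

**Step-1 (Moments).** Let $u=f^T\widetilde w+\rho$. The condition on the pilot gives $\max\{a,\rho\}\le u\le a+2\rho$. Hence $F:=\mathbb E_s[ff^T/u]\succeq F_{2\rho}$. Put $\phi=F^{-1}f/u$, so that $\mathbb E_s[\phi f^T]=I$ and $\mathbb E_s[u\phi\phi^T]=F^{-1}$. It follows that

$$\|\phi\|\le L,\qquad\mathbb E_s[\phi\phi^T]\preceq LI,\qquad\mathbb E_s[a\|\phi\|^2]\le V.$$

By (2) and Minkowski's inequality,

$$\big(\mathbb E_t\|\phi\|^2\big)^{1/2}=\big(\mathbb E_s[a_c\|\phi\|^2]\big)^{1/2}\le\sqrt V+L\eta. \tag{11}$$

**Step-2 (Part (a)).** Let $\widehat A=\frac1n\sum_j\phi(x'_j)e_{y'_j}^T$. Multiplying (5) by $F^{-1}$ shows that it is equivalent to

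$$\widehat A(\check w-w^*)=\frac1m\sum_i\phi(x_i)-\frac1n\sum_j\phi(x'_j)\,w^*_{y'_j}. \tag{12}$$

We have $\mathbb E\widehat A=\mathbb E_s[\phi f_c^T]=I+\mathbb E_s[\phi(f_c-f)^T]$. By Cauchy–Schwarz, $\|\mathbb E\widehat A-I\|\le\sqrt L\,\mathcal E(f)\le1/4$. Applying (10) in the Frobenius norm gives, with probability at least $1-\delta/3$,

$$\|\widehat A-\mathbb E\widehat A\|\le\sqrt{\frac{2kL\ell}n}+\frac{4L\ell}{3n}\le\frac14.$$

On this event, $\widehat A$ is invertible and $\|\widehat A^{-1}\|\le2$.

By (2), the two averages in (12) have the same mean. The target summands are bounded by $L$ and have second moment controlled by (11). The source summands are bounded by $BL$ and have second moment at most $B\,\mathbb E_t\|\phi\|^2$. Apply (10) to each average and take a union bound over the three events. Since $2\sqrt2\le3$ and $8/3\le3$, part (a) follows.

**Step-3 (Part (b)).** Let $u_0=a+2\rho$ and $\phi_0=F_{2\rho}^{-1}f/u_0$. Calibration gives $\mathbb E_s[hf^T]=I$. Therefore

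$$\mathbb E_s[u_0\,h^T\phi_0]=\operatorname{tr}F_{2\rho}^{-1}=V=\mathbb E_s[u_0\|\phi_0\|^2].$$

By Cauchy–Schwarz, $V\le\mathbb E_s[u_0\|h\|^2]=\mathbb E_t\|h\|^2+2\rho\,\mathbb E_s\|h\|^2$.

With exact source expectations, $\check w=\frac1m\sum_i\phi(x_i)$. Both $\check w$ and $\widehat w_h$ are unbiased by (2). Using (11) with $\eta=0$,

$$m\,\mathbb E\|\check w-w^*\|^2\le V-\|w^*\|^2,\qquad m\,\mathbb E\|\widehat w_h-w^*\|^2=\mathbb E_t\|h\|^2-\|w^*\|^2.$$

Combining these with the bound on $V$ proves (b). The rate stated after the theorem follows from (9) and $\mathbb E_s\|\Sigma^{-1}f\|^2=\operatorname{tr}\Sigma^{-1}\le k/\sigma\le\min\{Bk,1/\sigma\}/\sigma$. $\blacksquare$
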